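# Uniform Binarization of Gaussian Inputs Limits the Robustness of Fourier Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier stabilization replaces the weights of a neuron by their signs, which on $n$ uniform bits yields average $\ell_1$-robustness $\Omega(\sqrt n)$. For real-valued instances, its authors propose to first extract uniform bits from a Gaussian vector. We study how much robustness remains when the adversary perturbs a standard Gaussian instance instead of the bits.

For *every* extractor of $n$ uniform bits, in any dimension, a stabilized neuron with bias $O(\sqrt n)$ has $\ell_2$-robustness $O(n^{-1/4}\log^2 n)$ on average over its sign pattern. The proposed extractor, which takes coordinatewise signs, attains $\Omega(n^{-1/4})$, so it is optimal up to the logarithmic factor. For this extractor we also find the exact optimum in $\ell_1$: every balanced network has robustness at most $\sqrt{2/\pi}$, with equality only if it outputs a single input bit or its negation.

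## 1 Introduction

Classifiers for security applications often operate on binary features. Raviv et al. (2021) introduced *Fourier stabilization*, a post-training defense for such classifiers. In its main case, the $\ell_1$-metric, it replaces every weight of a neuron by its sign. The resulting neuron is a signed majority, and a uniformly random input lies at expected distance $\Omega(\sqrt n)$ from its decision boundary.

This guarantee requires uniform bits. To obtain them, Raviv et al. (Appendix B) model the instance as a Gaussian vector, decorrelate it, and threshold each coordinate at its mean. Their theorems concern an adversary who perturbs the resulting bits. An adversary who supplies the instance, however, acts before the bits are extracted, and can cheaply flip those whose coordinates lie near a threshold.

There are two natural remedies: design a better extractor, or place a better network on top of the bits. We show that the first gains at most a polylogarithmic factor for a typical stabilized neuron. We also show that the second, for balanced classifiers, never improves on reading one bit.

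The difficulty in the first result is that the extractor is an arbitrary measurable map, such as a vector quantizer followed by an error-correcting code. A perturbation that flips one bit in the adversary's favor may scramble many others, so attacks on individual bits cannot simply be combined.

Earlier bounds do not detect this loss of robustness. Gaussian concentration gives an $O(1)$ bound in $\ell_2$ for every balanced classifier (Fawzi et al., 2018), and Chen et al. (2019) study the limitations of pixel discretization. The closest geometric results are the Gaussian multi-bubble theorem (Milman & Neeman, 2022) and the recent inequality that Brenier rearrangement does not increase the nuclear-norm total variation of a map on Gaussian space (arXiv:2612.50625). These are sharp statements about the average effect of infinitesimal perturbations. Our Lemma 3 expresses a related principle, with logarithmic loss, at a positive noise level and with polynomially small failure probability. Its proof uses neither result.

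For the second result, the closest work is by Barvinok & Samorodnitsky (2007). Their inequality for randomly weighted set systems implies the bound $0.869$, and we refine their induction to reach the exact value $\sqrt{2/\pi}\approx0.798$.

**Our contribution.** Section 2 defines robustness with respect to instances and collects the tools we need. In Section 3 we prove that, under every uniform extractor, most instances are close to a wide set of codewords (Theorem 1). In particular, a perturbation of unit Euclidean length can flip $\Omega(n^{2/3}/\log^{4/3}n)$ bits, whereas coordinatewise signs allow $O(n^{2/3})$ on average. We deduce that $-1/4$ is the optimal robustness exponent for stabilized neurons with random signs and bias $O(\sqrt n)$ (Theorem 2). Section 4 treats arbitrary balanced networks over coordinatewise signs (Theorem 3), and Section 5 discusses the scope of the results.

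## 2 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $d_H$ for the Hamming distance. Logarithms are natural.

### 2.1 Definition of Robustness

A *uniform extractor* is a Borel map $\Phi:\mathbb R^d\to\{\pm1\}^n$ such that $\Phi(X)$ is uniform when $X\sim\gamma$. No relation between $d$ and $n$ is assumed. The *sign extractor* has $d=n$ and $\Phi(x)=(\operatorname{sign}x_i)_{i=1}^n$; it is the mechanism of Raviv et al. in whitened coordinates.

A *stabilized neuron* is a function
$$h_s(y)=\operatorname{sign}(\langle s,y\rangle-\theta_s),\qquad s\in\{\pm1\}^n.$$
We use prediction-change robustness (Diochnos et al., 2018), measured on instances. For $g:\mathbb R^d\to\{\pm1\}$, let
$$R_p(g)=\mathbb E_{X\sim\gamma}\inf\{\|X-x'\|_p: g(x')\ne g(X)\}.$$
For a Gaussian whose covariance has largest eigenvalue $\sigma^2$, our upper bounds on robustness hold after multiplication by $\sigma$, provided that $\ell_1$ is measured in principal coordinates.

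The codewords available to an adversary with budget $\epsilon$ form the set
$$S_\epsilon(x)=\{y\in\{\pm1\}^n:\operatorname{dist}(x,\Phi^{-1}(y))\le\epsilon\}.$$
Its usefulness against a random stabilized neuron is measured by its *width*. For nonempty $S\subseteq\{\pm1\}^n$ and uniform $s$, this is
$$\omega(S)=\mathbb E_s\max_{y\in S}\langle s,y\rangle .$$
Subtracting $\langle s,y_0\rangle$ shows that, for any $y_0\in\{\pm1\}^n$,
$$\omega(S)\le 2\max_{y\in S}d_H(y,y_0).\tag{1}$$

### 2.2 Width, Entropy and Transport

Sudakov minoration for Bernoulli processes (Talagrand, 1993) provides an absolute constant $K_0\ge1$ such that any $N$ points of the cube at pairwise Hamming distance at least $r$ have width at least $\min\{\sqrt{r\log N},r\}/K_0$. Hence, if $\omega(S)\le w$ and $r>K_0w$, every $r$-separated subset of $S$ has size $N$ satisfying
$$\log N\le K_0^2w^2/r.\tag{2}$$

If $S$ shatters a set $I$ of coordinates, choosing $y\in S$ as a function of $s_I$ so that $y_I=s_I$ gives $\omega(S)\ge|I|$. By the Sauer–Shelah lemma (Sauer, 1972),
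$$\omega(S)\le w\quad\Longrightarrow\quad |S|\le(n+1)^w.\tag{3}$$

Let $D(\cdot\|\cdot)$ denote relative entropy, let $\operatorname{Ent}(\mu)=D(\mu\|\gamma)$, and let $W_2$ be the quadratic Wasserstein distance. For $\eta=N(a,\sigma^2I)$ and any probability measure $\mu$, the inequality of Talagrand (1996) states that
$$W_2^2(\mu,\eta)\le2\sigma^2D(\mu\|\eta).\tag{4}$$
The right side therefore also bounds the squared distance between the means. Applying (4) to $\eta$ conditioned on each of two sets gives
$$\eta(A)\ge e^{-k}\quad\Longrightarrow\quad\eta\{x:\operatorname{dist}(x,A)>\sigma\sqrt{8k}\}\le e^{-k}.\tag{5}$$

The Ornstein–Uhlenbeck kernels $P_t(x)=N(e^{-t}x,(1-e^{-2t})I)$ form a semigroup that is reversible for $\gamma$. Their variance parameter is at most $2t$. The following variant of the entropy–cost inequality (Bobkov et al., 2001) is proved in Appendix A.

**Lemma 1.** *For probability measures $\mu,\nu$ on $\mathbb R^d$, a Markov kernel $Q$, and $u>0$,*
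$$\operatorname{Ent}(\mu Q)\le\operatorname{Ent}(\nu)+\frac{W_2^2(\mu,\nu)}{2u}+2\int D(Q(x)\|P_u(x))\,d\mu(x).$$
*In particular, $\operatorname{Ent}(\mu P_u)\le\operatorname{Ent}(\mu)/u$.*

## 3 Limits on the Robustness of Individual Neurons

Features are extracted before the weights are learned, so one extractor must serve many sign patterns. This leads to the following problem.

> **The Extractor-Optimization Problem**
>
> **Input:** A number of bits $n$ and biases $|\theta_s|\le B\sqrt n$, where $B\ge1$ is fixed.
>
> **Variables:** A dimension $d$ and a map $\Phi:\mathbb R^d\to\{\pm1\}^n$.
>
> **Objective:** Maximize $\mathbb E_sR_2(h_s\circ\Phi)$.
>
> **Constraint:** $\Phi$ is a uniform extractor.

Some averaging over $s$ is necessary. If $s$ were known in advance, we could sort the codewords by $\langle s,y\rangle$ and assign them to consecutive parallel slabs of equal measure, which would make $h_s\circ\Phi$ a halfspace.

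### 3.1 Narrow Lists Rarely Contain the Codeword

The main step is to show that a slightly noisy copy of the instance does not confine its codeword to a list of small width. If it did, we could build a random walk on instances that changes few bits and yet forgets its initial codeword, which is impossible.

The next lemma analyzes this walk. Each step resamples the instance while preserving some information about it. Most steps may preserve a great deal, provided that occasional steps preserve less. The estimate for the accumulated drift uses the variance bound of Kipnis & Varadhan (1986), whose short proof we include.

**Lemma 2.** *Let the law of $(Z,X)$ have relative entropy at most $\ell$ with respect to $\gamma(dz)P_t(z,dx)$, and let $\pi$ be the law of $X$. Let $U_0=Z,U_1,\dots,U_L$, with $L\ge1$, be functions of $(Z,X)$, each of which determines its predecessor. Suppose that, given $Z$, the variable $U_j$ takes at most $e^{k_j}$ values, where $k_0=0$.*

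*Let $Q_j(x)$ be the kernel that samples $U_j$ given $X=x$, and then samples a fresh copy of $X$ given $U_j$. For a probability vector $(p_0,\dots,p_L)$ with $p_j>0$ for $j<L$, put*
$$Q=\sum_{j=0}^Lp_jQ_j,\qquad\kappa=\sum_{j=0}^{L-1}\frac{\ell+k_{j+1}}{p_j}.$$
*Then $Q$ is reversible for $\pi$, and for every integer $m\ge1$,*
$$\int D(Q(x)\|P_{2t}(x))\,d\pi\le2\kappa,\tag{6}$$
$$\int W_2^2(Q^m(x),P_{2mt}(x))\,d\pi\le72\,mt\,(\kappa+m\ell).\tag{7}$$

*Proof.* For $f\in L^2(\pi;\mathbb R^d)$, write $f_j=\mathbb E[f(X)\mid U_j]$. Then $\langle f,Q_jf'\rangle_\pi=\mathbb E\langle f_j,f'_j\rangle$. Thus each $Q_j$, and hence $Q$, is a self-adjoint positive semidefinite contraction, and
$$\langle f,(I-Q_j)f\rangle_\pi=\mathbb E|f(X)-f_j|^2 .$$

*One step.* By the chain rule for relative entropy,
$$\mathbb E\,D\big(\operatorname{law}(X\mid U_j)\,\|\,P_t(Z)\big)\le\ell+I(X;U_j\mid Z)\le\ell+k_j.\tag{8}$$
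Let $X'$ be the fresh copy drawn given $U_j$. By (8), the triple $(Z,X,X')$ has relative entropy at most $2\ell+k_j$ with respect to $\gamma(dz)P_t(z,dx)P_t(z,dx')$. The $(x,x')$-marginal of this reference measure is $\gamma(dx)P_{2t}(x,dx')$. Therefore
$$\int D(Q_j(x)\|P_{2t}(x))\,d\pi\le2\ell+k_j\le2\kappa,\tag{9}$$
and (6) follows by convexity.

*The drift.* The mean of $Q(x)$ is $e^{-2t}x+v_0(x)+v_1(x)$, where
$$v_0=(Q_0-P_{2t})\,\mathrm{id},\qquad v_1=(Q-Q_0)\,\mathrm{id}.$$
By (4) and (9) with $j=0$, we have $\|v_0\|_\pi^2\le16t\ell$.

To control $v_1$, let $\bar X_j=\mathbb E[X\mid U_j]$. Since $\bar X_j$ is the best $U_j$-measurable approximation of $\bar X_{j+1}$, inequalities (4) and (8) give
$$\mathbb E|\bar X_{j+1}-\bar X_j|^2\le\mathbb E|\bar X_{j+1}-e^{-t}Z|^2\le4t(\ell+k_{j+1}).$$
By orthogonality of martingale increments,
$$\langle f,v_1\rangle_\pi=\sum_{j<L}\Big(\sum_{i>j}p_i\Big)\,\mathbb E\langle f_{j+1}-f_j,\ \bar X_{j+1}-\bar X_j\rangle .$$
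Moreover, $\mathbb E|f_{j+1}-f_j|^2\le\langle f,(I-Q_j)f\rangle_\pi$. Cauchy–Schwarz with weights $p_j$ now yields
$$\langle f,v_1\rangle_\pi^2\le4t\kappa\,\langle f,(I-Q)f\rangle_\pi.\tag{10}$$

Put $a_i=\langle v_1,Q^iv_1\rangle_\pi\ge0$, and take $f=\sum_{i<m}Q^iv_1$. Then $\langle f,v_1\rangle_\pi=\sum_{i<m}a_i$, while $\langle f,(I-Q)f\rangle_\pi=\sum_{i<m}(a_i-a_{i+m})\le\sum_{i<m}a_i$. Hence (10) implies
$$\sum_{i<m}a_i\le4t\kappa.\tag{11}$$

*Many steps.* Run the $Q$-chain from $X_0\sim\pi$. At each step use an optimal coupling of $Q(X_i)$ and $P_{2t}(X_i)$, chosen measurably (Villani, 2009, Cor. 5.22). This gives
$$X_{i+1}=e^{-2t}X_i+\xi_i+e_i,$$
where $\xi_i\sim N(0,(1-e^{-4t})I)$ is independent of the past. The conditional mean of $e_i$ given the past is $v_0(X_i)+v_1(X_i)$, and $\mathbb E|e_i|^2\le16t\kappa$ by (4) and (6).

The same recursion without the terms $e_i$ defines a $P_{2t}$-chain started at $X_0$. After $m$ steps, the two chains differ by $\sum_{i<m}c_ie_i$, where $c_i=e^{-2t(m-1-i)}\in[0,1]$. We split this sum into three parts:
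$$\begin{aligned}
\mathbb E\Big|\sum c_i\big(e_i-v_0(X_i)-v_1(X_i)\big)\Big|^2&\le16mt\kappa,\\
\mathbb E\Big|\sum c_iv_1(X_i)\Big|^2=\sum_{i,j<m}c_ic_ja_{|i-j|}&\le8mt\kappa,\\
\mathbb E\Big|\sum c_iv_0(X_i)\Big|^2&\le16m^2t\ell .
\end{aligned}$$
These bounds follow from martingale orthogonality, from (11), and from the triangle inequality, respectively. Three times their sum is at most the right side of (7). ∎

**Lemma 3.** *There is an absolute constant $K$ with the following property. Let $n\ge2$ and*
$$\sqrt n\le w\le\frac n{K\log^3n},\qquad t=\frac{Kw^2\log^3n}{n^2}.\tag{12}$$
*Let $Z\sim\gamma$ and $X\sim P_t(Z)$. For every uniform extractor $\Phi$ and every measurable family of nonempty lists $\Lambda_z\subseteq\{\pm1\}^n$ with $\omega(\Lambda_z)\le w$,*
$$\Pr[\Phi(X)\in\Lambda_Z]\le n^{-3}.$$

*Proof.* Implicit constants in this proof do not depend on $K$. For large $K$, the range in (12) is nonempty only if $n$ is large. Note also that $K\log^3n\le tn\le w$.

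Suppose that the event $\Phi(X)\in\Lambda_Z$ has probability greater than $n^{-3}$, and condition $(Z,X)$ on it. The conditioned law satisfies the hypothesis of Lemma 2 with $\ell=3\log n$.

*Constructing the walk.* Let $r_j=n2^{-j}$, and let $L$ be the least integer with $r_L\le K_0w$. Then $1\le L\le\log_2n$. For each of the finitely many possible lists and each $1\le j<L$, fix a maximal $r_j$-separated subset of the list, together with a nearest-point map onto it.

For $1\le j<L$, let $U_j$ consist of $Z$ and the images of $\Phi(X)$ under the first $j$ maps of the list $\Lambda_Z$. Let $U_L=(Z,\Phi(X))$. By (2) and (3), we may take
$$k_j=2K_0^2w^2/r_j\quad(1\le j<L),\qquad k_L=w\log(n+1).$$
A step of $Q_j$ changes at most $2r_j$ bits of the codeword if $j<L$, and a step of $Q_L$ changes none.

Set $a=tn/(320L)$ and $p_j=a/r_j$ for $j<L$. These sum to at most $2a/w<1$, and $p_L$ receives the remaining mass. Since $n\le w^2$,
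$$\sum_{j<L}(\ell+k_{j+1})r_j\le2\ell n+4K_0^2w^2L+2K_0w^2\log(n+1)=O(w^2\log n).$$
Dividing by $a$ gives
$$\kappa=O\Big(\frac{n}{K\log n}\Big).\tag{13}$$

Let $M$ be the power of two in $[4/t,8/t)$. Then $4\le M\le8n$ and $M\ell=O(n/K)$. Run the $Q$-chain from $X_0\sim\pi$, and put $Y=\Phi(X_0)$ and $Y'=\Phi(X_{2M-1})$.

*The walk changes few bits.* Each step changes at most $\sum_{j<L}2p_jr_j=2aL$ bits in expectation, so
$$\mathbb E\,d_H(Y,Y')\le(16/t)\cdot2aL=n/10.$$
The binary entropy of $1/10$ is less than $0.33$. By subadditivity and concavity of entropy, $H(Y\mid Y')\le0.33n$. Since $\Phi$ is uniform and $\operatorname{Ent}(\pi)\le\ell$, we also have $H(Y)\ge n\log2-\ell$. Therefore
$$I(Y;Y')\ge0.36n-\ell.\tag{14}$$

*The walk forgets its codeword.* Let $\mu_i^Y$ be the law of $X_i$ given $Y$, and define
$$F(i,u)=\mathbb E_Y\operatorname{Ent}(\mu_i^YP_u).$$
We have $F(0,0)=H(Y)+\operatorname{Ent}(\pi)\le n\log2+\ell$. Since $2Mt\ge8$, Lemma 1 gives
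$$F(0,2Mt)\le(n\log2+\ell)/8\le n/10.\tag{15}$$

By the Markov property, $\mu^Y_{i+m}=\mu_i^YQ^m$, and by stationarity, $\mathbb E_Y\mu_i^Y=\pi$. Convexity of $W_2^2$ and (7) thus give
$$\mathbb E_YW_2^2(\mu_{i+m}^Y,\mu_i^YP_{2mt})\le72mt(\kappa+m\ell).$$
Apply Lemma 1 to these two measures, with $u=mt$ and the kernel $P_{mt}$. We obtain
$$F(i+m,mt)\le F(i,2mt)+36(\kappa+m\ell).\tag{16}$$
In other words, running the walk for $m$ more steps lets us halve the smoothing at a small cost.

Using (16) successively for $m=M,M/2,\dots,4$ leads from $F(0,2Mt)$ to $F(2M-4,4t)$. For the last stage, take $m=2$ and apply Lemma 1 with $u=2t$ and the kernel $Q$ itself. By (6),
$$F(2M-1,0)\le F(2M-4,4t)+36(\kappa+2\ell)+4\kappa.$$
Finally, $F(2M-1,0)=I(Y;X_{2M-1})+\operatorname{Ent}(\pi)\ge I(Y;Y')$. Summing the above bounds and using (13) and (15), we get
$$I(Y;Y')\le n/10+O(\kappa\log M+M\ell)=n/10+O(n/K).$$
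For sufficiently large $K$, this contradicts (14). ∎

### 3.2 Bounding the Robustness

We now pass from random noise to adversarial perturbations.

**Theorem 1.** *There are absolute constants $K,C$ such that the following holds for every $n\ge2$ and every uniform extractor. If $\sqrt n\le w\le n/(K\log^3n)$ and $\epsilon=Cw^{3/2}\log^2n/n$, then*
$$\Pr_{X\sim\gamma}[\omega(S_\epsilon(X))>w]\ge1-8n^{-3}.$$
*On this event, some codeword in $S_\epsilon(X)$ differs from $\Phi(X)$ in more than $w/2$ bits. Conversely, for the sign extractor and every $\epsilon>0$,*
$$\mathbb E\max_{y\in S_\epsilon(X)}d_H(y,\Phi(X))\le2(n\epsilon)^{2/3}.\tag{17}$$

*Proof.* Take $t,Z,X$ as in Lemma 3, and let $\nu_z$ be the law of $\Phi(X)$ given $Z=z$. Call $z$ *narrow* if some set of width at most $w$ has $\nu_z$-measure at least $1/4$. Apply Lemma 3 with $\Lambda_z$ a set of width at most $w$ of largest $\nu_z$-measure. It shows that $Z$ is narrow with probability at most $4n^{-3}$.

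Fix a point $z$ that is not narrow. Define $k$ by $e^k=n^3(n+1)^w$. Then $k=O(w\log n)$, so we can choose $C$ such that $\epsilon\ge4\sqrt{tk}$.

Arrange the codewords in groups as follows. Each codeword of $\nu_z$-measure at least $e^{-k}$ forms its own group. The other codewords are packed greedily into groups of measure in $[e^{-k},2e^{-k})$, leaving a remainder of measure less than $e^{-k}$.

Given $Z=z$, each group is disjoint from $S_\epsilon(X)$ with probability at most $e^{-k}$, by (5). By Markov's inequality, with probability at least $1-4e^{-k}$ the groups disjoint from $S_\epsilon(X)$ have total measure at most $1/4$. In that case
$$1\le\nu_z(S_\epsilon(X))+2e^{-k}|S_\epsilon(X)|+\tfrac14+e^{-k}.$$
Suppose also that $\omega(S_\epsilon(X))\le w$. Then the first term is less than $1/4$, since $z$ is not narrow, and the second is at most $2n^{-3}$ by (3). The right side is then less than $1$, a contradiction. The total failure probability is thus at most $4n^{-3}+4e^{-k}\le8n^{-3}$. The assertion about flipped bits follows from (1).

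For the sign extractor and any $u>0$, a codeword in $S_\epsilon(X)$ differs from $\Phi(X)$ in at most $\#\{i:|X_i|\le u\}+\epsilon^2/u^2$ positions. The expectation of this quantity is at most $nu+\epsilon^2/u^2$. Taking $u=(\epsilon^2/n)^{1/3}$ proves (17). ∎

**Theorem 2.** *Fix $B\ge1$, let $n$ be sufficiently large, and let $|\theta_s|\le B\sqrt n$ for all $s$. Every uniform extractor, in every dimension, satisfies*
$$\mathbb E_sR_2(h_s\circ\Phi)=O_B(n^{-1/4}\log^2n).$$
*The sign extractor satisfies $R_2(h_s\circ\Phi)=\Omega(n^{-1/4})$ for every $s$.*

*Proof.* Let $\rho=\rho(s,X)$ be the distance from $X$ to the opposite class, and put $\epsilon(u)=Cu^{3/2}n^{-1/4}\log^2n$. For $2B\le u\le\log n$, apply Theorem 1 with $w=u\sqrt n$.

Fix $X$ such that $S=S_{\epsilon(u)}(X)$ has width greater than $w$. Changing one entry of $s$ changes $\max_{y\in S}\langle s,y\rangle$ by at most $2$. By the bounded differences inequality (McDiarmid, 1989), this maximum exceeds $w/2$ except with probability $e^{-u^2/8}$. By symmetry, the minimum is below $-w/2$ except with the same probability. Since $|\theta_s|\le w/2$, when both events occur $h_s$ takes both values on $S$. Hence
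$$\Pr[\rho>\epsilon(u)]\le8n^{-3}+2e^{-u^2/8}.\tag{18}$$
Integrating (18) gives $\mathbb E\min\{\rho,\epsilon(\log n)\}=O_B(n^{-1/4}\log^2n)$.

For $n>B^2$, both classes have Gaussian measure at least $2^{-n}$. Applying (4) to $\gamma$ conditioned on each class gives $\mathbb E\rho^2\le4n\log2$. By (18), the event $\rho>\epsilon(\log n)$ has probability $O(n^{-3})$, so by Cauchy–Schwarz it contributes $O(1/n)$ to $\mathbb E\rho$. This proves the upper bound.

For the lower bound, the atoms of $\langle s,\Phi(X)\rangle$ are spaced $2$ apart and have mass at most $1/\sqrt n$. For $n\ge16$, we therefore have $|\langle s,\Phi(X)\rangle-\theta_s|>\sqrt n/4$ with probability at least $1/2$. On this event, changing the label requires more than $\sqrt n/8$ flips. By (17) and Markov's inequality, the budget $\epsilon=n^{-1/4}/512$ permits that many flips with probability at most $1/4$. Thus $R_2(h_s\circ\Phi)\ge\epsilon/4$. ∎

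## 4 Limits on the Robustness of Neural Networks

We now fix the sign extractor $\Phi$ and allow an arbitrary function of its bits, which covers networks of every size and depth. For nonempty $A\subseteq\{\pm1\}^n$, the $\ell_1$-distance from $x$ to $\Phi^{-1}(A)$ is
$$T_A(x)=\min_{y\in A}\sum_{i:\,x_iy_i<0}|x_i|=\tfrac12\Big(\|x\|_1-\max_{y\in A}\langle x,y\rangle\Big).\tag{19}$$
Define
$$\alpha=\sqrt{\pi/8}\approx0.62666,\qquad\beta=2\alpha\log2-\sqrt{2/\pi}\approx0.07085.$$

For a set of density $b$, Theorem 4.2 of Barvinok & Samorodnitsky (2007) implies $\mathbb ET_A\le\alpha\log(1/b)$. We follow their induction with two changes. We split along a coordinate that is weakly correlated with $A$, and we do not charge for points whose codeword is already in $A$.

The induction needs a one-dimensional estimate. Let $\varphi$ be the standard normal density. For $p\in[0,1]$, define $\tau\in[0,\infty]$ by $\int_{-\tau}^\tau\varphi=p$, and put
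$$c(p)=\int_0^\tau x\varphi(x)\,dx,\qquad J(p)=\tfrac{1+p}2\log(1+p)+\tfrac{1-p}2\log(1-p).$$

**Lemma 4.** *If $b,p\in(0,1]$ and $bp\le1/4$, then*
$$\alpha J(p)-c(p)>b\big(\beta p^2-(1-p)c(p)\big).$$

*Proof.* Let $\Delta=\alpha J-c$. Differentiation gives $c'=\tau/2$ and $c''=\alpha e^{\tau^2/2}$. Hence $c(p)\ge\alpha p^2/2$, and
$$\Delta''(p)=\alpha\Big(\frac1{1-p^2}-e^{\tau^2/2}\Big).$$
For $0<p<1$, the square $[-\tau,\tau]^2$ has larger Gaussian measure than its inscribed disc, that is, $p^2>1-e^{-\tau^2/2}$. Thus $\Delta$ is strictly convex. Since $\Delta(0)=\Delta'(0)=0$, it is positive on $(0,1]$.

The right side of the claimed inequality is at most $\max\{0,\lambda(p)\}$, where
$$\lambda(p)=\tfrac14\big(\beta-\tfrac\alpha2(1-p)\big).$$
The affine function $\lambda$ is increasing and $\lambda(0.77)<0$, so it remains to treat $p\in[0.77,1]$.

At $p=0.9$ we have $\tau\approx1.64485$, $J\approx0.49463$ and $c\approx0.29581$. Hence $\Delta(0.9)>0.0141$, and
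$$\Delta'(0.9)=(\alpha\log19-\tau)/2\in(0.100,0.101).$$
The tangent to $\Delta$ at $0.9$ is therefore positive at $0.77$, and at $1$ it exceeds $0.024>\lambda(1)$. It lies above $\lambda$ on all of $[0.77,1]$, and by convexity so does $\Delta$. ∎

**Theorem 3.** *Let $X$ be a standard Gaussian vector in $\mathbb R^n$. Every $A\subseteq\{\pm1\}^n$ of density $b>0$ satisfies*
$$\mathbb ET_A(X)\le G(b):=\alpha\log(1/b)-\beta(1-b).$$
*Consequently, for the sign extractor and every $f:\{\pm1\}^n\to\{\pm1\}$ that takes each value on half of the cube,*
$$R_1(f\circ\Phi)\le\sqrt{2/\pi},$$
*with equality if and only if $f(y)=\pm y_i$ for some $i$.*

*Proof.* We have $G(1)=0$ and $G(1/2)=1/\sqrt{2\pi}=\mathbb E\max\{X_1,0\}$, which settles $n=1$.

Let $n\ge2$. For uniform $y$ and suitable signs,
$$|\mathbb E[1_Ay_1]|+|\mathbb E[1_Ay_2]|=\mathbb E[1_A\cdot(\pm y_1\pm y_2)]\le\tfrac12 .$$
After permuting and reflecting coordinates, we may thus assume that the sections $A_\pm=\{y':(y',\pm1)\in A\}$ have densities $b(1\pm p)$, with $p\in[0,1]$ and $bp\le1/4$.

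Write $X=(X',X_n)$, and let $\tau$ correspond to $p$. We bound $T_A(X)$ in three cases.

- If $X_n>0$, then $T_A(X)\le T_{A_+}(X')$.
- If $X_n\le-\tau$, then $T_A(X)\le T_{A_-}(X')$.
- If $-\tau<X_n<0$, then $T_A(X)\le T_{A_+}(X')+|X_n|\cdot1[\operatorname{sign}X'\notin A_-]$, because $T_A(X)=0$ when $\operatorname{sign}X'\in A_-$.

By independence and the induction hypothesis,
$$\begin{aligned}
\mathbb ET_A&\le\tfrac{1+p}2G(b(1+p))+\tfrac{1-p}2G(b(1-p))+\big(1-b(1-p)\big)c(p)\\
&=G(b)-\big(\alpha J(p)-c(p)\big)+b\big(\beta p^2-(1-p)c(p)\big),
\end{aligned}$$
where the term for $A_-$ is omitted if $p=1$. This equals $G(b)$ if $p=0$, and is strictly smaller if $p>0$, by Lemma 4.

Next suppose that $b=1/2$ and equality holds. Then $p=0$, both sections attain equality, and the pointwise bounds above are equalities almost surely. If $A_+\ne A_-$, pick $y'\in A_+\setminus A_-$. The event that $\operatorname{sign}X'=y'$ and $-T_{A_-}(X')<X_n<0$ has positive probability. On it, $T_A(X)\le|X_n|<T_{A_-}(X')$, a contradiction. So $A_+=A_-$, and by induction $A$ is a facet of the cube. Conversely, every facet attains $G(1/2)$.

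The statement about $f$ follows from $R_1(f\circ\Phi)=\mathbb ET_A+\mathbb ET_{A^c}$, where $A=f^{-1}(1)$. ∎

By (19), Theorem 3 also says that the facets are the only minimizers of Gaussian width among sets containing half of the vertices of the cube.

**Corollary 1.** *For odd $n\ge3$, consider the neuron $h(y)=\operatorname{sign}(y_1+\frac1n\sum_{i\ge2}y_i)$ over the sign extractor. Stabilization raises the expected $\ell_1$-distance of the bits from its hyperplane from $1$ to $\Theta(\sqrt n)$. It strictly decreases $R_1$, and takes $R_2$ from $\sqrt{2/\pi}$ to $O(n^{-1/4}\log^2n)$.*

*Proof.* The neuron computes $y_1$, and its stabilization computes majority. The two expected distances on bits are $\mathbb E|y_1+\frac1n\sum_{i\ge2}y_i|=1$ and $\mathbb E|\sum_iy_i|=\Theta(\sqrt n)$. The claim about $R_1$ follows from Theorem 3. Under the sign extractor, all stabilized neurons with zero bias are equally robust by symmetry, so Theorem 2 gives the claim about $R_2$. ∎

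## 5 Discussion

The guarantees of Raviv et al. against perturbations of the bits are unaffected by our results. What fails is their transfer to Gaussian instances. The halfspace $\operatorname{sign}(\sum_ix_i)$ has $R_1=\sqrt{2n/\pi}$ and $R_2=\sqrt{2/\pi}$. After coordinatewise binarization, every balanced classifier falls short of it by a factor of at least $\sqrt n$ in $\ell_1$. After any uniform binarization, a typical stabilized neuron with bias $O(\sqrt n)$ falls short by a factor of at least $n^{1/4-o(1)}$ in $\ell_2$.

Three questions remain open. The bounds in Theorem 2 differ by a factor of $\log^2n$, and we do not know whether some extractor gains an unbounded factor over coordinatewise signs. Theorem 1 proves that an attack exists, but does not give an efficient algorithm for finding it. Finally, Theorem 3 measures $\ell_1$ in the coordinates that are thresholded, and its proof uses the Gaussian density. It would be interesting to know whether a single bit remains optimal for all independent symmetric unimodal features.

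## A Omitted Proofs

*Proof of Lemma 1.* We may assume that the right side is finite. If $\zeta$ is a probability measure with mean $\bar\zeta$, then
$$D(\zeta\|N(a,\sigma^2I))=D(\zeta\|N(\bar\zeta,\sigma^2I))+\frac{|\bar\zeta-a|^2}{2\sigma^2}.$$
Use this with $\sigma^2=1-e^{-2u}$ at the points $a=e^{-u}x$ and $a'=e^{-u}x'$. Since $|\bar\zeta-a'|^2\le2|\bar\zeta-a|^2+2|a-a'|^2$ and $e^{2u}-1\ge2u$, we get
$$D(Q(x)\|P_u(x'))\le2D(Q(x)\|P_u(x))+\frac{|x-x'|^2}{2u}.\tag{20}$$

Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$, and draw $V\sim Q(X)$. Compare the law of $(X',V)$ with $\gamma(dx')P_u(x',dv)$, whose second marginal is $\gamma$. Data processing, the chain rule, and convexity give
$$\begin{aligned}
\operatorname{Ent}(\mu Q)&\le\operatorname{Ent}(\nu)+\mathbb E\,D\big(\operatorname{law}(V\mid X')\,\|\,P_u(X')\big)\\
&\le\operatorname{Ent}(\nu)+\mathbb E\,D\big(Q(X)\,\|\,P_u(X')\big).
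\end{aligned}$$
Substituting (20) proves the first assertion. The second follows by taking $Q=P_u$ and $\nu=\gamma$ and applying (4). ∎
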